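\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof that the Johnson--Lindenstrauss Transform\\ Preserves the Cost of Every $k$-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a finite set of points in Euclidean space and project it at random to $O(\log(k/\eps)/\eps^2)$ dimensions. Makarychev, Makarychev, and Razenshteyn (STOC 2019) proved that the $k$-means and $k$-medians costs of all partitions of the set then change by a factor of at most $1+\eps$. We give a short, self-contained proof of their theorem, for all $\ell_p$-objectives and all sub-Gaussian-tailed Johnson--Lindenstrauss maps. The dependence of the dimension on $p$ improves slightly.

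The proof weights each point by its share of the optimal cost and applies a weighted one-point extension theorem to the whole dataset. The combinatorial part of the original argument is then unnecessary.
\end{abstract}

\section{Introduction}

Let $X\subset\bbR^m$ be a finite set and let $p\geq 1$. A \emph{$k$-clustering} of $X$ is a partition $\calC=(C_1,\dots,C_k)$ of $X$, in which we allow empty parts. Its cost under the $\ell_p$-objective is
$$
\cost_p\calC=\sum_{i=1}^k\min_{u_i\in\bbR^m}\sum_{x\in C_i}\|x-u_i\|^p ,
$$
where $\|\cdot\|$ is the Euclidean norm. The cases $p=1$ and $p=2$ are $k$-medians and $k$-means. For a map $\pi\colon X\to\bbR^d$, we define $\cost_p\pi(\calC)$ by the same formula, with $\pi(x)$ in place of $x$ inside the norm and with $u_i\in\bbR^d$. We ask how small $d$ can be if a random map, chosen without looking at $X$, is to preserve the costs of all $k$-clusterings at once.

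\paragraph{Dimension reduction.}
We write $a\approx_{1+\eps}b$ when $a/(1+\eps)\leq b\leq(1+\eps)a$. Logarithms are natural. Our assumptions on the random map are those of~\cite{MMR}: the Johnson--Lindenstrauss guarantee~\cite{JL} for a single vector, and a bound on the upper tail. Suitably scaled Gaussian matrices and random orthogonal projections satisfy both.

\begin{definition}\label{def:family}
Random linear maps $\pi_{m,d}\colon\bbR^m\to\bbR^d$ form a \emph{sub-Gaussian-tailed JL family} if there are constants $\kappa_1,\kappa_2>0$ such that, for all $m$ and $d$, every unit vector $z\in\bbR^m$, and $\pi\sim\pi_{m,d}$,
\begin{align}
\Pr\bigl(\|\pi z\|\approx_{1+\eta}1\bigr)&\geq 1-q
 &&\text{whenever } \eta,q\in(0,1/2)\text{ and } d\geq \kappa_1\log(1/q)/\eta^2, \label{eq:jl}\\
\Pr\bigl(\|\pi z\|\geq 1+t\bigr)&\leq e^{-\kappa_2t^2d}
 &&\text{for all } t>0. \label{eq:tail}
\end{align}
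\end{definition}

\paragraph{Our result.}
We give a new proof of the following theorem.

\begin{theorem}\label{thm:main}
For every sub-Gaussian-tailed JL family, there is a constant $\kappa$, depending only on $\kappa_1$ and $\kappa_2$, with the following property. Let $m,k\geq1$, $p\geq 1$, $\eps,\delta\in(0,1/4)$, and
\begin{equation}\label{eq:dim}
d\geq \kappa\cdot\frac{p^2\bigl(\log\frac{k}{\delta}+p\log\frac{p}{\eps}\bigr)}{\eps^2}.
\end{equation}
Then every finite $X\subset\bbR^m$ satisfies
$$
\Pr_{\pi\sim\pi_{m,d}}\bigl(\cost_p\calC\approx_{1+\eps}\cost_p\pi(\calC)\text{ for every $k$-clustering $\calC$ of $X$}\bigr)\geq1-\delta .
$$
\end{theorem}

Since $\log(p/\eps)\leq p\log(1/\eps)$, the right side of~(\ref{eq:dim}) is at most $\kappa p^4\eps^{-2}\log\frac{k}{\eps\delta}$. So Theorem~\ref{thm:main} contains the main result of Makarychev, Makarychev, and Razenshteyn~\cite[Theorem~1.3]{MMR}, and lowers its dependence on $p$ from $p^4$ to $p^3\log p$. Apart from elementary inequalities, the proof uses only the first-order condition for the minimum of a convex function.

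\paragraph{Related work.}
For $k$-means, Boutsidis, Zouzias, and Drineas~\cite{BZD} obtained approximation $2+\eps$ with $O(k/\eps^2)$ dimensions. Cohen, Elder, Musco, Musco, and Persu~\cite{CEMMP} improved the factor to $1+\eps$, and also obtained $9+\eps$ with $O(\log k/\eps^2)$ dimensions. Becchetti, Bury, Cohen-Addad, Grandoni, and Schwiegelshohn~\cite{BBCGS} reached $1+\eps$ with $O(\eps^{-6}(\log k+\log\log|X|)\log(1/\eps))$ dimensions.

The closest work is~\cite{MMR}, which contains the only earlier proof of the full statement that we know of. That proof studies a worst cluster, which depends on $\pi$. It constructs an auxiliary measure by induction, and uses it to prune the cluster until each remaining point lies in few distorted pairs. It then transfers the center of the pruned cluster by a robust form of Kirszbraun's theorem~\cite{Kir}, proved by minimax duality. Pruning and transfer each leave outliers, and the two kinds are paid for by separate arguments. The pruning theorem remains in use, for instance in the work of Dallal and Krauthgamer~\cite{DK} on min-sum clustering.

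Charikar and Waingarten~\cite{CW} developed a different approach, based on coresets. For Gaussian maps and constant $\delta$, they obtain the dimension~(\ref{eq:dim}), after rescaling $\eps$ to match our normalization. Their guarantee is for the optimal cost and does not cover all clusterings.

Several of our ingredients come from earlier work. From~\cite{MMR} we take three ideas: transferring centers by an extension theorem that allows exceptions, routing an exceptional point through its optimal center, and applying Markov's inequality to the product measure of the distorted pairs. Our Theorem~\ref{thm:extension} is a weighted, average-case variant of their Theorem~5.2. Its proof follows the pattern of the classical proof of Kirszbraun's theorem~\cite{Sch}, \cite[2.10.40]{Fed}, with a sum minimized in place of a maximum. Weighting points by their share of the optimal cost is familiar from sensitivity sampling~\cite{LS,FL}, on which~\cite{CW} is built. What we add is the observation that, with such weights, the extension can be carried out without reference to any cluster, together with a direct proof of the extension theorem that this requires.

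\subsection{Proof Overview}

Given a center $u\in\bbR^m$, we would like a center $v\in\bbR^d$ with $\|\pi(x)-v\|\leq(1+\eps)\|x-u\|$ for all $x\in X$, and likewise in the opposite direction. If $\pi$ preserved all distances in $X$, Kirszbraun's theorem would supply $v$. In low dimension some distances are distorted, so we have to let the inequality fail on an exceptional set $S$.

\medskip
\noindent\textbf{Weighted extension.}
Fix a measure $\mu$ of total mass $O(1)$ before drawing $\pi$. Each pair is distorted with small probability, so the distorted pairs are likely to have small product measure. We show that on this single event, \emph{every} $u$ has a counterpart $v$ for which $\mu(S)$ is small.

\medskip
\noindent\textbf{Choice of the measure.}
We add the optimal centers to the dataset and give each of them mass $1/k$. Every other point gets its share of the optimal cost. Now $\mu(S)\ll 1/k$ has two consequences. First, $S$ contains no optimal center, so an exceptional point can reach $v$ by a detour through its own optimal center. Second, all these detours together cost much less than a $1/k$ fraction of the optimum. The total error over $k$ centers is therefore small compared with the optimum, and hence compared with the cost of any clustering.

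\section{Preliminaries}\label{sec:prelim}

Fix $k$, $p$, and a nonempty finite set $X\subset\bbR^m$. Let $\OPT$ be the least cost of a $k$-clustering of $X$, and let $K$ be the set of centers of an optimal clustering, so that $|K|\leq k$. For $x\in X$, let $c(x)$ be a point of $K$ nearest to $x$, and put $r(x)=\|x-c(x)\|$. Then $\sum_{x\in X}r(x)^p=\OPT$.

Define a measure $\mu$ on $Y=X\cup K$ by
$$
\mu(x)=\begin{cases}1/k,&\text{if } x\in K,\\ r(x)^p/\OPT,&\text{if } x\in X\setminus K.\end{cases}
$$
(If $\OPT=0$, then $X\subset K$ and the second case does not occur.) All masses are positive, and $\mu(Y)\leq2$. For $E\subset Y\times Y$, we write $\mu^{\otimes2}(E)=\sum_{(x,y)\in E}\mu(x)\mu(y)$. We also write $s_+=\max(s,0)$.

The next definition isolates what we need from the random map.

\begin{definition}\label{def:good}
A random map $\pi\colon\bbR^m\to\bbR^d$, not necessarily linear, is \emph{$(\eta,q)$-accurate} if for all $x,y\in\bbR^m$,
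\begin{align}
\Pr\bigl(\|\pi(x)-\pi(y)\|\approx_{1+\eta}\|x-y\|\bigr)&\geq1-q,\label{eq:acc1}\\
\Exp\Bigl[\bigl(\|\pi(x)-\pi(y)\|-2\|x-y\|\bigr)_+^p\Bigr]&\leq q\,\|x-y\|^p.\label{eq:acc2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:accurate}
Let $\eta\in(0,1/2)$ and $0<q\leq e^{-p}$. A member $\pi_{m,d}$ of a sub-Gaussian-tailed JL family is $(\eta,q)$-accurate if $d\geq\max(\kappa_1,1/\kappa_2)\log(1/q)/\eta^2$.
\end{lemma}
\begin{proof}
By linearity, we may assume that $z=x-y$ is a unit vector. Then~(\ref{eq:acc1}) is~(\ref{eq:jl}). For~(\ref{eq:acc2}), note that $pt^{p-1}\leq(et)^{p-1}\leq e^{(p-1)t}$ for $t>0$, and that $\kappa_2d\geq\log(1/q)\geq p$. By~(\ref{eq:tail}),
$$
\Exp\bigl[(\|\pi z\|-2)_+^p\bigr]\leq\int_0^\infty pt^{p-1}e^{-\kappa_2d(1+t)^2}\,dt
\leq\int_0^\infty e^{(p-1)t}\,e^{-\kappa_2d-pt}\,dt=e^{-\kappa_2d}\leq q.
$$
\end{proof}

\section{Dimension reduction preserves all clustering costs}

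This section derives Theorem~\ref{thm:main} from a deterministic extension theorem, which we state first and prove in Section~\ref{sec:extension}.

\subsection{The extension theorem}

\begin{theorem}[Weighted one-point extension]\label{thm:extension}
Let $\mu$ be a measure with positive masses on a nonempty finite set $Y$. Let $f\colon Y\to\bbR^{d'}$, $g\colon Y\to\bbR^{d''}$, $\eta\in(0,1/2)$, and $E\subset Y\times Y$ be such that
$$
\|g(x)-g(y)\|\leq(1+\eta)\|f(x)-f(y)\|\qquad\text{for all }(x,y)\in(Y\times Y)\setminus E.
$$
Then for every $u\in\bbR^{d'}\setminus f(Y)$ there is a point $v\in\bbR^{d''}$ for which the set
$$
S=\bigl\{x\in Y:\|g(x)-v\|>(1+\eta)^2\|f(x)-u\|\bigr\}
$$
satisfies $\mu(S)^2\leq\frac{2}{\eta}\,\mu^{\otimes2}(E)$.
\end{theorem}

\subsection{Accurate maps preserve costs}

\begin{theorem}\label{thm:costs}
Let $\eta\in(0,1/6)$ and let $\pi$ be $(\eta,q)$-accurate. With probability at least $1-9qk^2/\eta^{2p+1}$, every $k$-clustering $\calC$ of $X$ satisfies
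$$
(1-6\eta)^p\cost_p\calC\leq\cost_p\pi(\calC)\leq(1-6\eta)^{-p}\cost_p\calC .
$$
\end{theorem}
\begin{proof}
Take $Y$ and $\mu$ from Section~\ref{sec:prelim}; they do not depend on $\pi$. Let $E$ be the set of pairs $(x,y)\in Y\times Y$ for which $\|\pi(x)-\pi(y)\|\approx_{1+\eta}\|x-y\|$ fails. For $x\in X$, let
$$h(x)=\bigl(\|\pi(x)-\pi(c(x))\|-2r(x)\bigr)_+ .$$
By~(\ref{eq:acc1}) we have $\Exp\,\mu^{\otimes2}(E)\leq4q$, and by~(\ref{eq:acc2}) we have $\Exp\sum_{x\in X}h(x)^p\leq q\,\OPT$. By Markov's inequality, the two bounds
\begin{equation}\label{eq:event}
\mu^{\otimes2}(E)\leq\frac{\eta^{2p+1}}{2k^2}
\qquad\text{and}\qquad
\sum_{x\in X}h(x)^p\leq\eta^p\,\OPT
\end{equation}
hold except with probability at most $8qk^2/\eta^{2p+1}+q/\eta^p\leq9qk^2/\eta^{2p+1}$. Fix any $\pi$ satisfying~(\ref{eq:event}) and any clustering $\calC=(C_1,\dots,C_k)$. The rest of the proof is deterministic.

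To treat both directions together, let $(f,g)$ be either $(\mathrm{id},\pi)$ or $(\pi,\mathrm{id})$. Choose arbitrary points $u_1,\dots,u_k\notin f(Y)$ in the target space of $f$. For each $u_i$, Theorem~\ref{thm:extension} gives a point $v_i$ and an exceptional set $S_i$ with
$$\mu(S_i)\leq\eta^p/k<1/k.$$
Thus $S_i$ contains no point of $K$, and the union $U=S_1\cup\dots\cup S_k\subset X\setminus K$ satisfies
\begin{equation}\label{eq:cheap}
\sum_{x\in U}r(x)^p=\mu(U)\,\OPT\leq\eta^p\,\OPT .
\end{equation}

We claim that for every $i$ and every $x\in X$,
\begin{equation}\label{eq:pointwise}
\|g(x)-v_i\|\leq(1+\eta)^2\bigl(\|f(x)-u_i\|+3r(x)\ONE\{x\in U\}+h(x)\bigr).
\end{equation}
For $x\notin S_i$, this follows from the definition of $S_i$. For $x\in S_i$, we use that $c=c(x)$ is not in $S_i$:
\begin{align*}
\|g(x)-v_i\|&\leq\|g(x)-g(c)\|+(1+\eta)^2\|f(c)-u_i\|\\
&\leq(1+\eta)^2\bigl(\|f(x)-u_i\|+\|f(x)-f(c)\|+\|g(x)-g(c)\|\bigr).
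\end{align*}
For both choices of $(f,g)$, the last two norms add up to $r(x)+\|\pi(x)-\pi(c)\|\leq3r(x)+h(x)$. This proves~(\ref{eq:pointwise}).

Use $v_i$ as the center of $g(C_i)$. By~(\ref{eq:pointwise}), Minkowski's inequality, (\ref{eq:event}), and~(\ref{eq:cheap}),
$$
\bigl(\cost_p g(\calC)\bigr)^{1/p}\leq(1+\eta)^2\biggl(\Bigl(\sum_{i=1}^k\sum_{x\in C_i}\|f(x)-u_i\|^p\Bigr)^{1/p}+4\eta\,\OPT^{1/p}\biggr).
$$
The points $u_i$ were only required to avoid a finite set, so by continuity the infimum of the double sum over their choices is $\cost_p f(\calC)$. Write $P=(\cost_p\calC)^{1/p}$ and $Q=(\cost_p\pi(\calC))^{1/p}$. Since $\OPT^{1/p}\leq P$, the two choices of $(f,g)$ give
$$
Q\leq(1+\eta)^2(P+4\eta P)\qquad\text{and}\qquad P\leq(1+\eta)^2(Q+4\eta P).
$$
The first inequality yields $Q\leq e^{6\eta}P\leq P/(1-6\eta)$. The second yields $Q\geq\bigl((1+\eta)^{-2}-4\eta\bigr)P\geq(1-6\eta)P$.
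\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta=\eps/(12p)$ and $q=\delta\eta^{2p+1}/(9k^2)$. Then $q\leq e^{-p}$ and $\log(1/q)=O\bigl(\log\frac k\delta+p\log\frac p\eps\bigr)$. If $\kappa$ in~(\ref{eq:dim}) is large enough, Lemma~\ref{lem:accurate} shows that $\pi_{m,d}$ is $(\eta,q)$-accurate. The conclusion of Theorem~\ref{thm:costs} then holds with probability at least $1-\delta$. Finally, by Bernoulli's inequality, $(1-6\eta)^p\geq1-\eps/2\geq1/(1+\eps)$.
\end{proof}

The same choice of $\eta$ and $q$ handles the more general \emph{standard} dimension reductions of~\cite[Definition~2.1]{MMR}. Indeed, $(s-2)_+^p\leq\bigl(s^p-(1+\eta)^p\bigr)_+$ for all $s\geq0$, so an $(\eta,q,q)$-dimension reduction in the sense of that definition is $(\eta,q)$-accurate.

\section{Weighted one-point extension}\label{sec:extension}

It remains to prove the extension theorem. We ask $v$ to lie in a prescribed ball around each point $g(x)$, and we choose it to minimize the weighted sum of its distances to these balls.

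\begin{proof}[Proof of Theorem~\ref{thm:extension}]
The function
$$
F(v)=\sum_{x\in Y}\mu(x)\max\bigl(\|g(x)-v\|,\ (1+\eta)^2\|f(x)-u\|\bigr)
$$
is convex and continuous, and tends to infinity as $\|v\|\to\infty$. Let $v$ be a minimizer. Put $a_x=(1+\eta)(f(x)-u)$ and $b_x=g(x)-v$, so that $S=\{x:\|b_x\|>(1+\eta)\|a_x\|\}$. Let $T=\{x:\|b_x\|\geq(1+\eta)\|a_x\|\}$. Since $u\notin f(Y)$, and since $(1+\eta)^{-2}\leq1-\eta$ for $\eta\in(0,1/2)$, we have
\begin{equation}\label{eq:gap}
0<\|a_x\|^2\leq(1-\eta)\|b_x\|^2\qquad\text{for all }x\in T .
\end{equation}

Consider the term of $F$ indexed by $x$. If $x\notin T$, it is constant near $v$. If $x\in S$, its gradient at $v$ is $-\mu(x)\,b_x/\|b_x\|$. If $x\in T\setminus S$, its subgradients at $v$ form the segment between that vector and $0$. At a minimizer of a finite sum of real-valued convex functions, one can choose a subgradient of each term so that the choices sum to zero~\cite[Theorem~23.8]{Roc}. Hence there are weights $w_x\in[0,\mu(x)]$ for $x\in T$, with $w_x=\mu(x)$ for $x\in S$, such that
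\begin{equation}\label{eq:balance}
\sum_{x\in T}w_x\frac{b_x}{\|b_x\|}=0 .
\end{equation}

Next we show that for all $x,y\in T$,
\begin{equation}\label{eq:pair}
\ip{b_x}{b_y}-\ip{a_x}{a_y}\geq\bigl(\eta-2\cdot\ONE\{(x,y)\in E\}\bigr)\,\|b_x\|\,\|b_y\| .
\end{equation}
By the Cauchy--Schwarz inequality and~(\ref{eq:gap}), the left side is always at least $-(2-\eta)\|b_x\|\|b_y\|$. This settles the case $(x,y)\in E$. If $(x,y)\notin E$, then $\|b_x-b_y\|^2\leq\|a_x-a_y\|^2$. Expanding the squares and using~(\ref{eq:gap}), we get
\begin{align*}
2\bigl(\ip{b_x}{b_y}-\ip{a_x}{a_y}\bigr)&\geq\bigl(\|b_x\|^2-\|a_x\|^2\bigr)+\bigl(\|b_y\|^2-\|a_y\|^2\bigr)\\
&\geq\eta\bigl(\|b_x\|^2+\|b_y\|^2\bigr)\geq2\eta\,\|b_x\|\,\|b_y\| ,
\end{align*}
which settles the other case.

Multiply~(\ref{eq:pair}) by $w_xw_y/(\|b_x\|\|b_y\|)$ and sum over all $(x,y)\in T\times T$. Since $\sum_{x\in T}w_x\geq\mu(S)$ and $0\leq w_x\leq\mu(x)$, we obtain
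$$
\biggl\|\sum_{x\in T}w_x\frac{b_x}{\|b_x\|}\biggr\|^2-\biggl\|\sum_{x\in T}w_x\frac{a_x}{\|b_x\|}\biggr\|^2\geq\eta\,\mu(S)^2-2\mu^{\otimes2}(E).
$$
By~(\ref{eq:balance}), the left side is at most $0$. Therefore $\eta\,\mu(S)^2\leq2\mu^{\otimes2}(E)$.
\end{proof}

\end{document}
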